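# Oblique Trees Learn the Sufficient Impurity Decrease Class in Polynomial Time at Every Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Oblique regression trees converge at a polynomial rate under the sufficient impurity decrease condition $\mathrm{SID}(\alpha_0,s_0)$. This condition asks that in every cell some split on $s_0$ of the $p$ features leaves at most a fraction $\alpha_0$ of the variance. The known guarantee uses at least $\binom p{s_0}$ candidate splits, which suggests a trade-off between the size of the class and the cost of learning it. We prove that, for continuous features with a bounded density, $s_0$ need not enter the exponent of the running time. We construct an oblique tree that learns the whole class in polynomial time, with an exponent governed by $\alpha_0$, even when $s_0=p$. The sample size it needs is polynomial in $s_0$ and $\log p$. For fixed $s_0$ and $\alpha_0>0$, it converges faster than the known rate. Splits are found by a multiscale search guided by a semidefinite relaxation of optimal transport. A statistical query lower bound shows that the dependence on $\alpha_0$ cannot be removed. We also prove that every real-analytic function of a fixed number of linear indices satisfies SID under densities bounded above and below, with $\alpha_0$ independent of $s_0$ and $p$.

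## 1 Introduction

An oblique tree divides each node by a hyperplane, and so captures structure that axis-aligned trees miss. The difficulty lies in finding the hyperplane. The problem is NP-hard already for misclassification error (Heath et al., 1993). Implementations use local or random search (Murthy et al., 1994; Breiman, 2001), and the theory usually assumes that this search has a good chance of returning a nearly optimal split (Cattaneo et al., 2024).

Chi (2025) brought the cost of the search into the analysis. For a regression function $m\in\mathrm{SID}(\alpha_0,s_0)$, the depth-$H$ progressive tree of that paper has risk of order $\alpha_0^H+2^H(n^{-1/2}+\iota)$, up to logarithms. The guarantee requires about $\binom p{s_0}\iota^{-s_0}$ sampled weight vectors. Chi interprets this as a trade-off, controlled by $s_0$, between approximation power and computation, and asks whether a faster algorithm can keep both the class and the rate.

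We answer this question for continuous features. Suppose that the feature density is at most $D$. For every $\alpha\in(\alpha_0,1)$ there is a constant $C=C(\alpha_0,\alpha)$ such that an oblique tree $\widehat m$ with
$$
\mathbb E\{[\widehat m(X)-m(X)]^2\}\le \alpha^H+\big(4s_0\log(npD)\big)^C\sqrt{2^H/n}
$$
can be computed in time $(npD)^C$. This holds for every $s_0\le p$, so it includes dense splits.

The proof has three parts.

1. A measure with density at most $e^\ell$ can be transported to the uniform measure at squared cost $O(\ell)$. It therefore looks uniform outside $O(\ell)$ directions. A moment relaxation of constant degree finds such directions. At a tree node we can take $\ell$ of order $\log(npD)$, so their span can be searched in polynomial time.
2. The law at a node may concentrate near the best hyperplane, so the search must be repeated at $O(\ell)$ scales. Only $e^{O(\ell)}$ well-separated hyperplanes can have much mass near them. This keeps the number of candidates from multiplying across scales.
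3. The best split may cut off a very small probability. We replace it by a coarser split that confines the same variance to a small child, and measure progress by a slightly concave power of the variance.

Section 2 describes the algorithm, Section 3 states the guarantees, and Section 4 discusses their limits. The proofs are in the Supplementary Material.

### 1.1 Related work

SID was introduced for axis-aligned splits by Chi et al. (2022). Mazumder and Wang (2023) sharpened the rates and verified the condition for additive models. Cattaneo et al. (2024) treat oblique trees for sums of ridge functions. To our knowledge, no earlier guarantee for the oblique SID class avoids an exponent that grows with $s_0$.

Optimizing one split is related to proper agnostic learning of halfspaces. For Gaussian features, Diakonikolas et al. (2021) find a low-dimensional subspace, average out the rest of the weight vector, and search the subspace. We use the same averaging idea. Tikhonov and Vasilyan (2026) extend the Gaussian theory to functions of halfspaces. Zheng (2026) and Diakonikolas et al. (2026) give approximation guarantees under log-concave laws. These results do not cover our problem, for two reasons. The law at a node is only known to have a polynomially bounded density. Also, the error must be small relative to a variance that may sit on a set of polynomially small probability.

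Several tools are borrowed. Moment relaxations go back to Lasserre (2001), and Mula and Nouy (2024) apply them to optimal transport. Bounding test functions by polynomials follows Diakonikolas et al. (2010). Our count of hyperplanes is in the spirit of the entropy proof of Chang's lemma (Impagliazzo et al., 2014). The benefit of a more concave impurity was shown by Kearns and Mansour (1999). For analytic functions we use a Noetherian argument of the kind in Françoise and Yomdin (1997), and the Fourier argument of Barron (1993).

### 1.2 Notation

We translate the unit cube to $\mathcal X=[-\frac12,\frac12]^p$ and write $\mu$ for its uniform law. A halfspace $G=\{x:w^\top x>c\}$ is $s$-sparse if $w$ has at most $s$ nonzero entries. A cell is an intersection of $\mathcal X$ with finitely many open or closed halfspaces. For a cell $t$, let $P(t)=\mathbb P(X\in t)$. A subscript $t$ denotes conditioning on $X\in t$. Throughout, $n\ge2$, $1\le s\le p$, $D\ge1$, and
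$$
\ell=4\log(npD).
$$
Thus $e^{C\ell}$ is polynomial in $npD$. Constants $C$ may change from line to line. Time is counted in operations on real numbers, with eigendecompositions at polynomial cost.

## 2 Optimization of oblique splits via multiscale refinement

We observe $n$ independent copies of $(X,Y)$.

**Condition 1.** The vector $X$ has a density on $\mathcal X$ bounded by $D$. Moreover, $Y=m(X)+\varepsilon$ and $|Y|\le1$, where $\varepsilon$ is independent of $X$ with mean zero and unknown variance $\sigma^2$.

Up to rescaling $Y$, this is Condition 2(b) of Chi (2025). The density need not be bounded below.

### 2.1 Population splitting criterion

Let $V(t)=\operatorname{Var}_t(m(X))$ and $q=\mathbb P_t(X\in G)$. The usual impurity decrease is
$$
\Delta_t(G)=\frac{\operatorname{Cov}_t(Y,\mathbf 1_G)^2}{q(1-q)},
$$
with value zero if $q\in\{0,1\}$. For a fixed $\gamma\in(0,1/10)$, we use the score
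$$
S_t(G)=\max\left\{\frac{\operatorname{Cov}_t(Y,\mathbf 1_G)^2}{q(1-q)+\gamma^3},\ \ \operatorname{Cov}_t\big((Y-\mathbb E_tY)^2,\mathbf 1_G\big)\Big(1-\frac q\gamma\Big)_+\right\}.\tag{1}
$$
The second term rewards a split that places much of the variance in a small child.

**Proposition 1.** Assume Condition 1, and let $\beta\in(0,1)$. If $S_t(G)\ge\kappa V(t)>0$, then the children $t_1,t_2$ of $t$ satisfy
$$
\sum_{i=1}^2P(t_i)V(t_i)^\beta\le\big[(1-\kappa)^\beta+\gamma^{1-\beta}\big]P(t)V(t)^\beta .
$$

### 2.2 Finding informative directions

Call a nonnegative measure $\nu$ on $\mathcal X$ *admissible* if $\nu(\mathcal X)\le1$ and $\nu\le e^\ell\mu$. A *query* asks for $\int\varphi\,d\nu$, where $|\varphi|\le1$. Queries are made in rounds and may depend on the answers from earlier rounds.

A procedure is *efficient*, with constant $C$, if the following hold whatever the answers. It uses at most $(s\ell)^C$ rounds, it uses at most $e^{C\ell}$ queries and operations, and each $\varphi$ can be evaluated at a point in $e^{C\ell}$ operations. The answers are *accurate* if all their errors are at most $(s\ell)^{-C}$.

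**Proposition 2.** Let $\eta\in(0,1)$ and $\delta=\eta^2/200$. There is an efficient procedure, with constant $C=C(\eta)$, that returns orthonormal vectors $e_1,e_2,\dots$ supported on a common set of at most $Cs\ell$ coordinates. If $\nu$ is admissible and the answers are accurate, then every $v$ with $\|v\|_2\le1$ and $\|v\|_1\le3\sqrt s$ satisfies at least one of the following.

(a) For some $d\ge1$, $\sum_{i\le d}(v^\top e_i)^2\ge\delta d/\ell$.

(b) For every 1-Lipschitz $\psi:\mathbb R\to[0,1]$,
$$
\left|\int\psi(v^\top x)\,d\nu-\nu(\mathcal X)\int\psi(v^\top x)\,d\mu\right|\le\eta .
$$

The procedure is constructed in Section B.2.

### 2.3 Multiscale refinement algorithm

This algorithm queries three measures $\nu_0,\nu_1,\nu_2$ and returns a list $\mathcal L$ of halfspaces. Let $1/\epsilon\ge2$ be an integer, and put
$$
L=2\cdot16^{1/\epsilon}+3,\qquad A=\frac{8L}\epsilon,\qquad M=\frac{2A}{\epsilon^2}+2,\qquad\eta=\frac{\epsilon^2}{AM},\qquad\delta=\frac{\eta^2}{200}.
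$$
Let $\bar\nu=(\nu_0+\nu_1+\nu_2)/3$. Initially $\mathcal L$ contains the trivial splits $\emptyset$ and $\mathcal X$.

For each multiple $c$ of $\epsilon e^{-\ell}/2$ with $|c|\le\sqrt p$, start from $\mathcal U=\{0\}\subset\mathbb R^p$ and $r=1$. Repeat the following stage while $r>\epsilon^2e^{-2\ell}/9$.

(i) Let $\mathcal Y$ be the set of multiples of $\epsilon r/A$ in $[-r/\epsilon,r/\epsilon]$. It divides $\mathbb R$ into $M$ intervals $I$, open on the left and closed on the right. For a weight vector $u$, let $\nu_{j,I}$ be the restriction of $\nu_j$ to $\{u^\top x-c\in I\}$.

(ii) For each $u_0\in\mathcal U$, let $\Pi$ be the Euclidean projection onto $\{u:\|u-u_0\|_1\le\sqrt{2s}\,r\}$. At a vector $u$, apply Proposition 2 to every $\nu_{j,I}$. A *move of weight $d$* chooses one of the $3M$ outputs $(e_i)$ and a vector $z\in\mathbb Z^d$ with $0<\|z\|_2\le3\sqrt d$. It replaces $u$ by
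$$
\Pi\left(u+\frac r2\sqrt{\frac{\delta d}\ell}\ \sum_{i\le d}\frac{z_i}{\|z\|_2}e_i\right).
$$
Visit $u_0$ and all vectors reached from it by moves of total weight at most $4\ell/\delta$.

(iii) For each visited $u$ and each $y\in\mathcal Y$, add $\{u^\top x>c+y\}$ to $\mathcal L$.

(iv) Keep a visited $u$ if the answer for $\bar\nu\{|u^\top x-c|\le r/(8L)\}$ is at least $2\epsilon$. Choose a maximal $(r/8)$-separated subset of the kept vectors, truncated to $e^{12\ell/\epsilon}$ elements if necessary. In each chosen vector, retain only the $s$ entries of largest modulus. These vectors form the new $\mathcal U$. Halve $r$.

After the last stage, add $\{u^\top x>c\}$ to $\mathcal L$ for each $u\in\mathcal U$.

### 2.4 Sample algorithm of the tree

Divide the sample into $H+1$ blocks of size $\lfloor n/(H+1)\rfloor$. Each level of splits uses its own block. The last block gives the leaf averages, and an empty leaf predicts zero.

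At a node, consider all $a,b,\lambda\in n^{-1}\mathbb Z$ with $|a|\le1$, $0\le b\le1$ and $0<\lambda\le1$. These are guesses for the node mean, for $\sigma^2$, and for $\sqrt{V(t)}$. Put
$$
W_0=1,\qquad W_1=\frac{(Y-a+\lambda)^2-b}{8\lambda^2},\qquad W_2=\frac{(Y-a-\lambda)^2-b}{8\lambda^2}.\tag{2}
$$
For each guess, run the algorithm of Section 2.3 with $\epsilon=1/\lceil1000\gamma^{-8}\rceil$. To answer its queries, divide half of the node's observations into equal batches, one per round. A query $\varphi$ to $\nu_j$ is answered by the batch average of $W_j\varphi(X)$.

Finally, pool the lists and choose the split that maximizes the empirical version of (1) on the other half of the observations. If there are too few observations to fill the batches, use a trivial split.

## 3 Analysis of the multiscale refinement algorithm

### 3.1 Accuracy of the optimized splits

The first theorem says that a list of polynomial size can stand in for all $s$-sparse halfspaces.

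**Theorem 1.** The algorithm of Section 2.3 is efficient with a constant $C=C(\epsilon)$, and it returns at most $e^{C\ell}$ halfspaces, each $Cs\ell^2$-sparse. Suppose that $\nu_0,\nu_1,\nu_2$ are admissible and the answers are accurate. Then for every $s$-sparse halfspace $G^\star$ there is a probability vector $(\pi_G)_{G\in\mathcal L}$ with
$$
\Big|\nu_j(G^\star)-\sum_{G\in\mathcal L}\pi_G\,\nu_j(G)\Big|\le13\epsilon,\qquad j=0,1,2.\tag{3}
$$

This gives a guarantee at a single node, with no structural assumption on $m$.

**Theorem 2.** Assume Condition 1. There is $C=C(\gamma)$ such that the node procedure of Section 2.4 always takes time at most $e^{C\ell}$ and returns a $Cs\ell^2$-sparse split $\widehat G$. Suppose that $P(t)\ge1/n$, and that the procedure receives $N\le n$ independent observations from $\mathbb P_t$, where $NV(t)^2\ge(s\ell)^C$. Then, with probability at least $1-n^{-2}$,
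$$
S_t(\widehat G)\ge\sup_{G\ s\text{-sparse}}\Delta_t(G)-8\gamma V(t).
$$

The error is relative to $V(t)$, and the supremum includes arbitrarily unbalanced splits.

### 3.2 Statistical accuracy and computation cost

The next condition is equivalent to Condition 3 of Chi (2025).

**Condition 2.** For every cell $t$ with $P(t)>0$,
$$
\sup_{G\ s_0\text{-sparse}}\Delta_t(G)\ge(1-\alpha_0)V(t).
$$

When it holds we write $m\in\mathrm{SID}(\alpha_0,s_0)$. Our main result follows.

**Theorem 3.** Let $0\le\alpha_0<\alpha<1$. There are $\gamma$ and $C$, depending only on $\alpha_0$ and $\alpha$, with the following property. Assume Conditions 1 and 2, and let $s_0\le s\le p$ and $0\le H\le\log_2n$. Then the depth-$H$ tree $\widehat m$ of Section 2.4 is computed in time at most $(npD)^C$, has $Cs\ell^2$-sparse splits, and satisfies
$$
\mathbb E\{[\widehat m(X)-m(X)]^2\}\le\alpha^H+(s\ell)^C\sqrt{2^H/n}.\tag{4}
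$$

Put $a=\log_2(1/\alpha)$ and $H=\lfloor(\log_2n)/(1+2a)\rfloor$. After enlarging $C$, the bound becomes
$$
(s\ell)^C\,n^{-a/(1+2a)}.
$$
Chi (2025) takes $s$ and $D$ constant and $p$ polynomial in $n$. The exponent obtained there approaches $a_0/(2+2a_0)$, where $a_0=\log_2(1/\alpha_0)$. For every $\alpha_0\in(0,1)$, our exponent is strictly larger once $\alpha$ is close to $\alpha_0$. The gain in speed therefore costs nothing in the rate.

The XOR example of Chi (2025) has $\alpha_0=1-2^{-s_0}$, so both parameters change together. Theorem 3 shows that for continuous features, increasing $s_0$ alone keeps the problem polynomial. In the statistical query model of Kearns (1998), the dependence on $\alpha_0$ is unavoidable. In that model an algorithm sees the data only through expectations of functions $\varphi(X,Y)\in[-1,1]$, each reported with an adversarial error of at most $\tau$.

**Proposition 3.** Let $X\sim\mu$, and let $\varepsilon$ be uniform on $[-\frac12,\frac12]$. For every $k$ there is $\alpha_k<1$ such that the following holds for all $p>k$. A deterministic statistical query algorithm that attains squared $L^2$ error below $1/16$ for all $m\in\mathrm{SID}(\alpha_k,k)$ with $|m|\le\frac12$ needs more than $\tau^2\big(\binom pk-2\big)$ queries.

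### 3.3 Functions that satisfy SID

Theorem 3 is most useful when $\alpha_0$ stays fixed as $s_0$ grows. The indicator of a halfspace has this property (Chi, 2025, Example 1). So do analytic multi-index functions.

**Theorem 4.** Let $g$ be real-analytic on a neighborhood of a compact convex set $\Omega\subset\mathbb R^k$, and let $\kappa\ge1$. There is $\alpha_0=\alpha_0(g,\Omega,\kappa)<1$ with the following property. Suppose that the density of $X$ varies by a factor of at most $\kappa$ on $\mathcal X$. If $U$ is a $k\times p$ matrix with at most $s_0$ nonzero columns and $U\mathcal X\subseteq\Omega$, then $m(x)=g(Ux)$ belongs to $\mathrm{SID}(\alpha_0,s_0)$.

This covers sums of $k$ analytic ridge functions and all analytic interactions of $k$ features. With axis-aligned splits, SID already fails for $x_1x_2$ under $\mu$.

## 4 Discussion

For continuous features, the oblique SID class can be learned by a tree in polynomial time at every sparsity. The factor $\binom p{s_0}$ is a cost of sampling weight vectors blindly, and the class does not require it.

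The result concerns complexity, and the algorithm is not practical as it stands, because $C$ is very large. The tree uses the score (1) in place of the CART criterion. Its splits may involve $O(s_0\ell^2)$ features, and the proof uses that the noise variance is constant. The rate is slower than the axis-aligned rate of Mazumder and Wang (2023).

We have not treated the binary features that Chi (2025) also considers. Our transport and anticoncentration inequalities both fail on the discrete cube. That case remains open, as does the correct growth of the exponent as $\alpha_0\to1$.

# Supplementary Material

We use two classical facts about the cube.

**(F1)** The orthogonal projection of $\mu$ onto any $k$-dimensional subspace has density at most $2^{k/2}$. Ball (1989) proves this at the origin, where the even log-concave density is largest. In particular, $v^\top x$ has density at most $\sqrt2/\|v\|_2$ under $\mu$.

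**(F2)** Every probability measure $\rho$ on $\mathcal X$ has a coupling $(x,x')$ with $\mu$ such that $\mathbb E\|x-x'\|_2^2\le2\,\mathrm{KL}(\rho\|\mu)$. Talagrand (1996) proves this for the standard Gaussian law. It transfers to $\mu$ through the coordinatewise normal distribution function, which is a contraction.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

**Cost.** By volume comparison, at most $15^d$ points of $\mathbb Z^d$ have norm at most $3\sqrt d$. So each vector has at most $(45M)^d$ moves of weight $d$. A positive integer $W$ has $2^{W-1}$ compositions, so at most $(90M)^W$ sequences of moves have total weight $W$. Each stage therefore visits $e^{O(\ell)}$ vectors.

There are $O(\ell)$ stages and $e^{O(\ell)}$ thresholds, and each sequence has $O(\ell)$ moves. Treating the thresholds and sequences in parallel gives the bounds on rounds, queries and time.

A move adds at most $Cs\ell$ coordinates to the support. The map $\Pi$ soft-thresholds $u-u_0$, so it adds none outside the support of $u_0$. Hence all splits are $Cs\ell^2$-sparse.

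**Accuracy.** Let $G^\star=\{w^\top x>c\}$ be nontrivial, with $w$ an $s$-sparse unit vector. By (F1), rounding $c$ to the threshold grid changes each $\nu_j(G^\star)$ by at most $\epsilon$. We may thus assume that $c$ is on the grid, and prove (3) with $12\epsilon$.

Suppose that a stage begins with some $u_0\in\mathcal U$ such that $\|w-u_0\|_2\le r$. This holds for the first stage. We show that either this stage already gives the bound $12\epsilon$, or the next stage begins in the same way.

*Step 1: following the right moves.* Since $w-u_0$ is $2s$-sparse, $w$ lies in the convex set onto which $\Pi$ projects. Thus $\Pi$ does not increase distances to $w$. For every $u$ reached from $u_0$, the residual $v=w-u$ has $\|v\|_1\le3\sqrt s\,r$.

Suppose that $v/r$ satisfies (a) of Proposition 2 for some $\nu_{j,I}$ and some $d$. Rescale $(v^\top e_i)_{i\le d}$ to length $2\sqrt d$ and round it to $z\in\mathbb Z^d$. The rounding error is at most $\sqrt d/2$. So the unit vector $e=\sum_iz_ie_i/\|z\|_2$ satisfies $v^\top e\ge\frac r2\sqrt{\delta d/\ell}$. The corresponding move lowers $\|v\|_2^2$ by at least $r^2\delta d/(4\ell)$.

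Start at $u_0$ and make such moves while possible. Since $\|v\|_2^2$ starts at most $r^2$, their total weight is at most $4\ell/\delta$. We reach a visited $u$ for which $\|v\|_2\le r$ and $v/r$ satisfies (b) for all $j$ and $I$.

Put $\rho=r/A$, $h=\epsilon\rho$, $F(y)=\mu\{v^\top x>y\}$ and $a_{j,I}=\nu_{j,I}(\mathcal X)$. Apply (b) to the functions $\min\{h/r,(\,\cdot-y/r)_+\}$ and divide by $h/r$. For every $y$ this gives
$$
a_{j,I}F(y+h)-\frac\epsilon M\le\nu_{j,I}\{v^\top x>y\}\le a_{j,I}F(y-h)+\frac\epsilon M.\tag{A.1}
$$

*Step 2: the case $\|v\|_2>\rho$.* By (F1), a shift by $h$ changes $F$ by at most $\sqrt2\epsilon$. On the set where $u^\top x-c\in I=(y,y+h]$, we have
$$
\{v^\top x>-y\}\subseteq G^\star\subseteq\{v^\top x>-y-h\}.
$$
Hence (A.1) gives
$$
|\nu_{j,I}(G^\star)-a_{j,I}F(-y)|\le3\epsilon\,a_{j,I}+\epsilon/M.\tag{A.2}
$$
By Chebyshev's inequality, $\mu\{|v^\top x|\ge r/\epsilon\}\le\epsilon^2$. So (A.2) also holds for the two unbounded intervals, where $y$ is again the left endpoint and $F(\infty)=0$.

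Let $\Psi(x)=F(-y)$ when $u^\top x-c$ lies in the interval with left endpoint $y$. Summing (A.2) gives $|\nu_j(G^\star)-\int\Psi\,d\nu_j|\le4\epsilon$. Now $\Psi$ is a nondecreasing step function of $u^\top x$, takes values in $[0,1]$, and does not depend on $j$. It is therefore a convex combination of the indicators of $\emptyset$ and of the halfspaces added in (iii). The bound follows.

*Step 3: the case $\|v\|_2\le\rho$.* Use (A.1) at $y=\pm\rho/\epsilon$, sum over $I$, and apply Chebyshev's inequality. This gives $\nu_j\{|v^\top x|>\rho/\epsilon\}\le3\epsilon$. Outside this set, $G^\star$ and $\{u^\top x>c\}$ can differ only on the slab
$$
|u^\top x-c|\le\rho/\epsilon=r/(8L).
$$

If $u$ is not kept in (iv), the slab has $\bar\nu$-mass at most $3\epsilon$, and hence $\nu_j$-mass at most $9\epsilon$. Then the single halfspace $\{u^\top x>c\}\in\mathcal L$ gives the bound $12\epsilon$.

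Suppose that $u$ is kept. Every kept vector has slab mass at least $\epsilon$ under $\bar\nu$. Lemma 1, applied after multiplying the vectors and $c$ by $8L/r$, shows that no truncation occurs in (iv). Some chosen vector is then within $\rho+r/8\le r/4$ of $w$. Replacing it by a nearest $s$-sparse vector at most doubles its distance to the $s$-sparse vector $w$. So the new $\mathcal U$ has a member within $r/2$ of $w$.

*Step 4: the end of the search.* If no stage gives the bound, the final $\mathcal U$ contains $u$ with $\|w-u\|_2\le r\le\epsilon^2e^{-2\ell}/9$. By (F1) and Chebyshev's inequality, the symmetric difference of $G^\star$ and $\{u^\top x>c\}$ has $\mu$-measure at most
$$
\mu\{|w^\top x-c|\le\sqrt r\}+\mu\{|(w-u)^\top x|>\sqrt r\}\le3\sqrt r.
$$
Its $\nu_j$-measure is at most $\epsilon$. ∎

### A.2 Proof of Theorem 2

There are $O(n^3)$ guesses, so Theorem 1 gives the bounds on time and sparsity. Write $V=V(t)$. The hypotheses imply $n^{-1/2}\le V\le1$. Define
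$$
g=\frac{m-\mathbb E_tm}{\sqrt V},\qquad z_i(G)=\mathbb E_t[g^i\mathbf 1_G],\quad i=0,1,2.
$$
Since the noise is independent of $X$,
$$
\frac{\Delta_t(G)}V=\frac{z_1^2}{z_0(1-z_0)},\qquad
\frac{S_t(G)}V=\max\left\{\frac{z_1^2}{z_0(1-z_0)+\gamma^3},\ (z_2-z_0)\Big(1-\frac{z_0}\gamma\Big)_+\right\}.\tag{A.3}
$$

*Step 1: a correct guess gives admissible measures.* Fix a guess for which $e=\mathbb E_tm-a$ satisfies $|e|\le1/n$, and for which $0\le\sigma^2-b\le1/n$ and $\sqrt V\le\lambda\le2\sqrt V$. Let $f_j(X)=\mathbb E[W_j\mid X]$ and $d\nu_j=f_j\,d\mathbb P_t$. Then $f_0=1$, and $f_1,f_2$ are
$$
\frac{(m-a\pm\lambda)^2+\sigma^2-b}{8\lambda^2}\ge0 .
$$
Their means under $\mathbb P_t$ are at most $6/8$. Also $|W_j|\le2/V$ and $\mathbb P_t\le nD\mu$, so $\nu_j\le2n^{3/2}D\mu\le e^\ell\mu$. Thus all three measures are admissible.

Each round uses a fresh batch. Apply Hoeffding's inequality conditionally on the earlier batches, and take a union bound over the $e^{O(\ell)}$ queries. If $NV^2\ge(s\ell)^C$ with $C$ large, the answers for this guess are accurate with probability at least $1-n^{-2}/2$.

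Direct expansion gives
$$
g=\frac{2\lambda(f_1-f_2)-e}{\sqrt V},\qquad
g^2=\frac{4\lambda^2(f_1+f_2)-\lambda^2-(\sigma^2-b)-e^2}V-\frac{2e\,g}{\sqrt V}.
$$
These express $g$ and $g^2$ through $f_0,f_1,f_2$, with coefficients whose absolute values sum to at most $56$. Since $56\cdot13\epsilon\le\gamma^8$, Theorem 1 has the following consequence. For every $s$-sparse $G^\star$, some convex combination $\bar z$ of the vectors $z(G)$, $G\in\mathcal L$, satisfies
$$
\|\bar z-z(G^\star)\|_\infty\le\gamma^8 .
$$

*Step 2: the list contains a good split.* Put $z^\star=z(G^\star)$ and $\kappa=\Delta_t(G^\star)/V\le1$. By passing to the opposite halfspace, assume $z_0^\star\le1/2$.

First let $z_0^\star\ge\gamma^2$. The function $\Phi(z)=z_1^2/(z_0(1-z_0)+\gamma^3)$ satisfies $\Phi(z^\star)\ge\kappa/(1+2\gamma)$. On $[0,1]\times[-1,1]$ its partial derivatives are bounded by $\gamma^{-6}$ and $2\gamma^{-3}$. Hence $\Phi(\bar z)\ge\kappa-5\gamma$. The function $\Phi$ is convex, being a square divided by a positive concave function. So some $G\in\mathcal L$ has $\Phi(z(G))\ge\kappa-5\gamma$.

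Now let $z_0^\star<\gamma^2$. The Cauchy–Schwarz inequality gives $z_2^\star\ge\kappa(1-z_0^\star)$. Thus $\bar z_2\ge\kappa-2\gamma^2$ and $\bar z_0\le2\gamma^2$. Since $z_2-z_0\le1$, the second term of the score in (A.3) is at least $z_2-z_0-z_0/\gamma$. This linear function is at least $\kappa-6\gamma$ at $\bar z$, and hence at $z(G)$ for some $G\in\mathcal L$.

In both cases, $\max_{G\in\mathcal L}S_t(G)\ge\Delta_t(G^\star)-6\gamma V$.

*Step 3: selection.* The score (1) is a Lipschitz function of the moments $\mathbb E_tY^i$ and $\mathbb E_t[Y^i\mathbf 1_G]$, $i\le2$, with a constant depending on $\gamma$. The pooled list has size $e^{O(\ell)}$ and is independent of the second half of the observations. By Hoeffding's inequality, with probability at least $1-n^{-2}/2$, all empirical scores have error $O(\sqrt{\ell/N})$. This is at most $\gamma V$ for large $C$, so selection loses at most $2\gamma V$. ∎

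### A.3 Proof of Theorem 3

Choose $\beta\in(0,1)$ with $\alpha_0^\beta<\alpha$. Then choose $\gamma$ so that
$$
\alpha_0+8\gamma<1,\qquad(\alpha_0+8\gamma)^\beta+\gamma^{1-\beta}\le\alpha .
$$
There are fewer than $n$ internal nodes, so Theorem 2 gives the bounds on time and sparsity.

The block size $n'$ is at least $n/(2\ell)$. Let $\Lambda=2(s\ell)^{C_1}$, where $C_1$ is at least the constant of Theorem 2 and is large enough that $\Lambda\ge16\log n$. Call a node *active* if $n'P(t)V(t)^2\ge\Lambda$.

Condition on the blocks that created an active node $t$. Then $P(t)\ge1/n$. By Chernoff's bound, $t$ receives at least $n'P(t)/2$ observations from the next block, except with probability $n^{-2}$. Theorem 2 and Condition 2 now give
$$
S_t(\widehat G)\ge(1-\alpha_0-8\gamma)V(t),
$$
except with total probability $2n^{-2}$. So this inequality holds at all active internal nodes with probability at least $1-2/n$. We work on that event.

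Let $\mathcal T_h$ be the set of depth-$h$ nodes whose strict ancestors are all active. By Proposition 1, each level multiplies $\sum_{t\in\mathcal T_h}P(t)V(t)^\beta$ by at most $\alpha$. Since $V\le V^\beta\le1$,
$$
\sum_{t\in\mathcal T_H}P(t)V(t)\le\alpha^H .
$$

Every other leaf lies below a first inactive node. These nodes are disjoint, there are at most $2^H$ of them, and splitting never increases $\sum_tP(t)V(t)$. By the Cauchy–Schwarz inequality, their leaves contribute at most
$$
\sum_t\sqrt{P(t)\Lambda/n'}\le\sqrt{2^H\Lambda/n'} .
$$

Finally, a leaf $t$ receives a binomial number $N_t$ of observations from the last block. The mean squared error of its average, as an estimate of $\mathbb E_tm$, is at most
$$
\mathbb E\big[N_t^{-1}\mathbf 1\{N_t>0\}\big]+\mathbb P(N_t=0)\le\frac3{n'P(t)} .
$$
The risk is therefore at most $\alpha^H+\sqrt{2^H\Lambda/n'}+2/n+3\cdot2^H/n'$. Since $2^H\le n$, this implies (4). ∎

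### A.4 Proof of Theorem 4

Here $c,C>0$ depend only on $g$, $\Omega$ and $\kappa$.

*Step 1: behavior on segments.* Put $g_i(a,e)=(e^\top\nabla)^ig(a)$. The ring of real-analytic germs at a point is Noetherian. So near each $(a,e)$ there is an identity $g_{d+1}=\sum_{i=1}^dh_ig_i$, for some $d\ge1$ and analytic $h_i$. Applying $e^\top\nabla_a$ gives such an identity for every larger $d$. By compactness, a single $d$ satisfies
$$
|g_{d+1}(a,e)|\le C\sum_{i=1}^d|g_i(a,e)|\qquad\text{for all }a\in\Omega,\ \|e\|_2=1.
$$
Let $\phi$ be the restriction of $g$ to a segment in $\Omega$, parametrized by length. By Gronwall's inequality, $N(y)=\sum_{i=1}^d|\phi^{(i)}(y)|$ varies by a bounded factor along the segment.

Let $I$ be a subinterval of length $h$, and let $y\in I$. We claim that the oscillation of $\phi$ on $I$ satisfies
$$
c\sum_{i=1}^dh^i|\phi^{(i)}(y)|\le\operatorname{osc}_I\phi\le C\sum_{i=1}^dh^i|\phi^{(i)}(y)| .
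$$
For the degree-$d$ Taylor polynomial at $y$, this is equivalence of norms. The Taylor remainder is at most $Ch^{d+1}N(y)$, which proves the claim for $h\le h_0$, a small constant. For $h>h_0$ both sides are comparable to $N(y)$, the lower bound coming from a subinterval of length $h_0$. Consequently, for $I\subseteq I'$,
$$
|I|\sup_I|\phi'|\le C\operatorname{osc}_I\phi,\qquad\operatorname{osc}_{I'}\phi\le C(|I'|/|I|)^d\operatorname{osc}_I\phi.\tag{A.4}
$$
Both inequalities are invariant under affine reparametrization.

*Step 2: normalizing a cell.* Let $x$ be uniform on a cell $t$ of positive volume. Unless $Ux$ is constant, we can write $Ux=a+Bz$. Here $z$ is an affine function of $Ux$ and is isotropic and log-concave in some dimension at most $k$.

The density of $z$ is at least $c$ on the ball of radius $1/9$ about the origin. Also $\mathbb P(|\theta^\top z|>y)\le e^{1-y}$ for unit vectors $\theta$ (Lovász and Vempala, 2007, Section 5). Let $\pi$ be the law of $z$ under $\mathbb P_t$. It satisfies the same two bounds up to a factor $\kappa$.

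Put $f(z)=g(a+Bz)$. If $f$ is constant on that ball, then (A.4) gives $V(t)=0$. Otherwise, rescale $f$ so that its oscillation there is 1. Applying (A.4) along segments shows the following:

- $|f(z)-f(0)|\le C(1+\|z\|_2)^d$ on the support of $\pi$, so $\operatorname{Var}_\pi f\le C$;
- $f$ has oscillation at least $c$ on the ball of radius $1/27$;
- $\|\nabla f\|_2\le C$ on the ball of radius $2/27$.

Let $\bar f=\int f\,d\pi$. By the last two facts, the ball of radius $2/27$ contains a ball of radius $c$ on which $f-\bar f$ has constant sign and modulus at least $c$. Let $\chi\ge0$ be a translate of a fixed smooth bump, supported in that ball. Then $|\int\chi(f-\bar f)\,d\pi|\ge c$.

*Step 3: finding a split.* Let $\Delta$ be the supremum of the impurity decrease of $f$ over halfspaces in $z$. For $\xi\ne0$, put $\theta=\xi/\|\xi\|_2$ and $R(y)=\int_{\theta^\top z>y}(f-\bar f)\,d\pi$. The definition of $\Delta$ and the tail bound give $|R(y)|\le C\sqrt\Delta\,e^{-|y|/2}$. Integration by parts yields
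$$
\left|\int e^{i\xi^\top z}(f-\bar f)\,d\pi\right|\le\|\xi\|_2\int|R(y)|\,dy\le C\|\xi\|_2\sqrt\Delta .
$$
Fourier inversion for $\chi$ now gives $c\le C\sqrt\Delta$. Hence $\Delta\ge c\operatorname{Var}_\pi f$. Every halfspace in $z$ is an $s_0$-sparse halfspace in $x$, so Condition 2 holds. ∎

## B Proofs of Propositions

### B.1 Proof of Proposition 1

Use (A.3). If the first term of the score is at least $\kappa V$, then $\Delta_t(G)\ge\kappa V$. The average variance of the children is then at most $(1-\kappa)V$, and Jensen's inequality gives the claim.

Otherwise $0<z_0<\gamma$ and $z_2\ge\kappa$. The variances of the children are at most $Vz_2/z_0$ and $V(1-z_2)/(1-z_0)$. The sum in the proposition, divided by $P(t)V^\beta$, is therefore at most
$$
z_0^{1-\beta}z_2^\beta+(1-z_0)^{1-\beta}(1-z_2)^\beta\le\gamma^{1-\beta}+(1-\kappa)^\beta .\qquad∎
$$

### B.2 Proof of Proposition 2

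Take $K$ and $C_K$ from Lemma 2, and put
$$
k=3\sqrt s,\qquad\tau=\frac\eta{24C_Kk^{2K}},\qquad\Lambda=\frac{3\ell}\tau .
$$

*Step 1: a relaxed transport problem.* For $x\in\mathcal X$, let $\mathcal K_x$ be the set of linear functionals $\mathcal E$, on polynomials in $x'\in\mathbb R^p$ of degree at most $2K$, such that:

- $\mathcal E[1]=1$, and $\mathcal E[Q^2]\ge0$ whenever $\deg Q\le K$;
- $|\mathcal E[q]|\le1$ for every monomial $q$;
- $\mathcal E\|x'-x\|_2^2\le\Lambda$.

This is a bounded semidefinite feasible set of size $(2p)^{O(K)}$. Integration against $(1-\frac1{2p})\delta_x+\frac1{2p}\mu$, where $\delta_x$ is the point mass at $x$, is strictly feasible. Its margin is at least $\exp(-(2p)^{O(K)})$, because the moment matrix of $\mu$ is positive definite and rational with bounded denominators. The ellipsoid method thus minimizes a bounded linear function over $\mathcal K_x$ to accuracy $\tau$ in time $e^{O(\ell)}$.

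Let $\phi_i(x,\mathcal E)$ range over the functions
$$
\pm\Big(\mathcal E[q]-\int q\,d\mu\Big)\quad(q\text{ a monomial}),\qquad\Lambda^{-1}\mathcal E\|x'-x\|_2^2 .
$$
They are affine in $\mathcal E$ and bounded by 2. We claim that some choice $\mathcal E_x^\star\in\mathcal K_x$ satisfies
$$
\int\phi_i(x,\mathcal E_x^\star)\,d\nu\le2\tau\quad\text{for all }i.\tag{B.1}
$$
Let $a=\nu(\mathcal X)$, which we may assume is positive. By (F2), there is a Markov kernel that carries $\nu$ to $a\mu$ with total squared cost at most $2a(\ell+\log(1/a))\le3\ell$. The points $x$ at which its conditional cost exceeds $\Lambda$ have $\nu$-mass at most $\tau$. At these points replace the kernel by $\delta_x$. Integration against the resulting kernel satisfies (B.1).

*Step 2: solving it by queries.* We run exponential weights on the indices $i$, for $T$ rounds. In round $j$ let the weights be $\pi^{(j)}$. Let $\mathcal E_x^{(j)}$ minimize $\sum_i\pi_i^{(j)}\phi_i(x,\cdot)$ over $\mathcal K_x$, to accuracy $\tau$. Query each $\int\phi_i(x,\mathcal E_x^{(j)})\,d\nu$ to accuracy $\tau$, and call the answer $b_i^{(j)}$. Since $\nu\ge0$, pointwise minimization and (B.1) give
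$$
\sum_i\pi_i^{(j)}b_i^{(j)}\le4\tau .
$$
For bounded payoffs and $N$ indices, exponential weights has regret $O(\sqrt{T\log N})$ (Freund and Schapire, 1997). So some $T=O(K\ell/\tau^2)$ gives $T^{-1}\sum_jb_i^{(j)}\le5\tau$ for every $i$. The average $\mathcal E_x=T^{-1}\sum_j\mathcal E_x^{(j)}$ then satisfies
$$
\left|\int\mathcal E_x[q]\,d\nu-a\int q\,d\mu\right|\le6\tau\quad\text{for all monomials }q,\qquad\int\mathcal E_x\|x'-x\|_2^2\,d\nu\le18\ell.\tag{B.2}
$$

*Step 3: the output.* Define
$$
\Sigma=\int\mathcal E_x\big[(x'-x)(x'-x)^\top\big]\,d\nu .
$$
This matrix is positive semidefinite with trace at most $18\ell$, and the entries of the integrand are bounded by 3. Put $J_0=18\ell k^2/\delta$ and $\zeta=J_0^{-2}$. One more round of queries gives a symmetric $\widehat\Sigma$ with entrywise error at most $\zeta$.

Let $J=\{i:\widehat\Sigma_{ii}>2\delta/k^2\}$. Accurate answers imply $\#J\le J_0$. If $J$ is larger, return no vectors. Otherwise return the eigenvectors $e_i$ of $\widehat\Sigma_{JJ}$, in decreasing order of eigenvalue. This procedure is efficient, and $J_0\le Cs\ell$.

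Suppose that (a) fails for $v$. The matrix $B=\widehat\Sigma_{JJ}+(\#J)\zeta I$ has the same eigenvectors, dominates $\Sigma_{JJ}$, and has trace at most $20\ell$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, followed by a zero. Summation by parts gives
$$
v_J^\top Bv_J=\sum_d(\lambda_d-\lambda_{d+1})\sum_{i\le d}(v^\top e_i)^2\le\frac\delta\ell\operatorname{tr}B\le20\delta .
$$
By positive semidefiniteness, every entry of $\Sigma_{J^cJ^c}$ has modulus at most $3\delta/k^2$. Since $\|v\|_1\le k$, the quadratic form of this block at $v_{J^c}$ is at most $3\delta$. Therefore
$$
v^\top\Sigma v\le2(20\delta+3\delta)\le\eta^2/4.\tag{B.3}
$$

*Step 4: deducing (b).* Let $Q\ge\psi$ be the polynomial of Lemma 2. For all real $y,y'$,
$$
\psi(y)\le\psi(y')+|y-y'|\le Q(y')+\frac\eta4+\frac{(y'-y)^2}\eta .
$$
Fix $y=v^\top x$. The right side minus the left side is a nonnegative polynomial in the single variable $y'$. It is hence a sum of squares of polynomials of degree at most $K$. So we may substitute $y'=v^\top x'$, apply $\mathcal E_x$, and integrate against $\nu$.

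The monomial coefficients of $Q(v^\top x')$ have absolute sum at most $C_Kk^{2K}$. By (B.2), (B.3) and Lemma 2,
$$
\int\psi(v^\top x)\,d\nu\le a\int Q(v^\top x)\,d\mu+6\tau C_Kk^{2K}+\frac\eta4+\frac{v^\top\Sigma v}\eta\le a\int\psi(v^\top x)\,d\mu+\eta .
$$
Applying this to $1-\psi$ gives the reverse inequality. ∎

### B.3 Proof of Proposition 3

We use the orthogonality argument of Blum et al. (1994). For a set $J$ of $k$ coordinates, let
$$
m_J(x)=\tfrac12\cos\Big(2\pi\sum_{j\in J}x_j\Big).
$$
By Theorem 4, all these functions belong to one class $\mathrm{SID}(\alpha_k,k)$. The sums $\sum_{j\in J}X_j$ modulo 1 are uniform and pairwise independent, as their Fourier coefficients show. In particular, distinct $m_J$ are at $L^2$ distance $1/2$.

Let $f$ be the noise density. Let $\bar f$ be the density of $Y$, which is the same for every $J$. Let $\mathbb P_0$ be the law under which $X\sim\mu$ and $Y\sim\bar f$ are independent. The law for $m_J$ has likelihood ratio $R_J=f(y-m_J(x))/\bar f(y)$ with respect to $\mathbb P_0$.

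Pairwise independence gives $\mathbb E_0R_JR_{J'}=1$ for $J\ne J'$. Since $f\le1$ and $|Y|\le1$, we also have $\mathbb E_0R_J^2\le2$. So the functions $R_J-1$ are orthogonal with norm at most 1. By Bessel's inequality, every query satisfies
$$
\sum_J(\mathbb E_J\varphi-\mathbb E_0\varphi)^2\le1 .
$$
Answer each query by $\mathbb E_0\varphi$. Each answer is invalid for at most $\tau^{-2}$ sets $J$. After at most $\tau^2\big(\binom pk-2\big)$ queries, two sets remain consistent with all answers. No output is at distance less than $1/4$ from both of their functions. ∎

## C Auxiliary Lemmas

### C.1 Statement and proof of Lemma 1

**Lemma 1.** Let $\nu$ be admissible, $c\in\mathbb R$, $\epsilon\in(0,1)$ and $L=2\cdot16^{1/\epsilon}+3$. Suppose that a finite set $\mathcal A\subset\mathbb R^p$ is $L$-separated, and that $\nu\{|u^\top x-c|\le1\}\ge\epsilon$ for every $u\in\mathcal A$. Then $\#\mathcal A\le e^{12\ell/\epsilon}$.

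*Proof.* Add a multiple of $\mu$ to $\nu$ to obtain a probability measure $\nu'\le e^{2\ell}\mu$. Put $L_0=16^{1/\epsilon}$.

Choose $u_1,u_2,\dots\in\mathcal A$ greedily, so that $u_j$ is farthest from the span of its predecessors. Call this distance $b_j$. Stop, after $k$ steps, when all of $\mathcal A$ is within $L_0$ of the span. Then $b_1\ge\dots\ge b_k>L_0$.

Let $E_j=\{|u_j^\top x-c|\le1\}$. For $J\subseteq\{1,\dots,k\}$, project $\bigcap_{j\in J}E_j$ onto the span of $\{u_j:j\in J\}$. The image is a parallelepiped of volume at most $\prod_{j\in J}(2/b_j)$. By (F1),
$$
\mu\Big(\bigcap_{j\in J}E_j\Big)\le\prod_{j\in J}\frac3{b_j} .
$$
Expanding the product now gives $\int\prod_j(1+b_j\mathbf 1_{E_j})\,d\mu\le4^k$. By Jensen's inequality,
$$
\epsilon\sum_j\log b_j\le\int\log\prod_j(1+b_j\mathbf 1_{E_j})\,d\nu'\le2\ell+k\log4 .
$$
Since $b_j>L_0$, the last term is at most half of the left side. Hence $\sum_j\log b_j\le4\ell/\epsilon$.

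Let $F_i$ be the span of the Gram–Schmidt vectors of $u_1,\dots,u_k$ whose index satisfies $2^i\le b_j<2^{i+1}$. Only $i\ge4$ occurs. By the greedy choice, the projection of any $u\in\mathcal A$ onto $F_i$ has norm at most $2^{i+1}$. The ball of that radius in $F_i$ has a $2^{-i}$-net of size at most
$$
(1+4^{i+1})^{\dim F_i}\le8^{\,i\dim F_i}.
$$
Sums of net points therefore cover $\mathcal A$ by at most $\prod_jb_j^3\le e^{12\ell/\epsilon}$ balls of radius $L_0+1$. Each such ball contains at most one point of $\mathcal A$. ∎

### C.2 Statement and proof of Lemma 2

**Lemma 2.** For each $\eta\in(0,1)$ there are $K\ge1$ and $C_K\ge1$ with the following property. For every 1-Lipschitz $\psi:\mathbb R\to[0,1]$ there is a polynomial $Q\ge\psi$ of degree $2K$, whose coefficients have absolute sum at most $C_K$, such that
$$
\int(Q-\psi)(v^\top x)\,d\mu\le\eta/4\qquad\text{whenever }\|v\|_2\le1 .
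$$

*Proof.* Put $R=6\sqrt K$. By Jackson's theorem, some polynomial $Q_0$ of degree at most $K$ satisfies $|Q_0-\psi|\le\omega$ on $[-R,R]$, where $\omega=c_0R/K$ for an absolute constant $c_0$. Take $K$ large enough that $\omega\le1$.

Then $|Q_0|\le2$ on $[-R,R]$, which bounds its coefficients in terms of $K$. The extremal property of Chebyshev polynomials gives $|Q_0(y)|\le2(2|y|/R)^K$ for $|y|>R$. So the polynomial $Q(y)=Q_0(y)+\omega+(4y/R)^{2K}$ satisfies, for all $y$,
$$
0\le Q(y)-\psi(y)\le2\omega+2(4y/R)^{2K}.
$$
Khintchine's inequality gives $\int(v^\top x)^{2K}d\mu\le(2K-1)!!\le K^K$. The integral in the lemma is thus at most $2\omega+2(4/9)^K$, which is at most $\eta/4$ for large $K$. ∎
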